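\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Id}{\mathbf I}

\title{A Short Proof of the Dynamical Mean-Field Theory\\
for Restricted Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short rigorous proof of the result of \c{C}akmak and Opper on the
large-system dynamics of their message-passing algorithm for restricted
Boltzmann machines with bi-rotation invariant couplings. We sample the
limiting Gaussian trajectories first and construct the couplings afterwards.
The singular vectors come from rotations that align two independent
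sequences of vectors with the same limiting Gram matrix. The only
concentration estimate needed is Chebyshev's inequality. The stability
criterion and the convergence rate then follow by convexity, which also
corrects the original statement in two boundary cases.
\end{abstract}

\section{Introduction}

Message-passing algorithms on large random networks can often be analyzed
exactly, because the field at a single node behaves like a Gaussian process
with a recursively computable covariance \cite{Bolthausen,BM}. Their fixed
points solve Thouless--Anderson--Palmer (TAP) equations, which are used, for
instance, to train restricted Boltzmann machines (RBMs) \cite{Tramel}.
Building on their work on symmetric couplings \cite{CO19}, \c{C}akmak and
Opper \cite{CO} designed such an algorithm for RBMs with bi-rotation
invariant couplings. Their main result identifies its effective Gaussian
process, a criterion for its convergence, and the rate. The derivation uses a
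dynamical generating functional, rectangular spherical integrals and a formal
saddle-point evaluation, after which the memory terms are shown to cancel.

Rigorous methods for Gaussian limits of this kind are available. The standard
one conditions the random matrix on the past iterates \cite{Bolthausen,BM}.
It was adapted to Haar matrices in \cite{RSF,Takeuchi} and to two-sided
rotations in \cite{FR,Fan}. Fan and Wu \cite{FW} deduce the dynamics of the
symmetric algorithm of \cite{CO19} from \cite{Fan}. These proofs carry the
joint empirical law of all iterates through an induction over time, and
evaluate a conditional mean and a residual at every step. A variant
\cite{CYFCL} uses Lu's Householder Dice \cite{Lu} to rewrite the algorithm
without Haar matrices, and applies concentration inequalities to the
rewritten iterates. A different route goes through diagrammatic expansions
\cite{GJKP}.

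The closest work in spirit is that of Reeves \cite{Reeves} on Gaussian
matrices. He couples the matrix to the limiting process, using Gram--Schmidt
and Cholesky factorizations, and transfers the result to the algorithm by
Lipschitz stability. His coupling relies on the Gaussianity of the matrix
entries.

Here we give a direct coupling for bi-rotation invariant matrices. The
algorithm alternates between a nonlinear and a linear step. We write down one
sequence of vectors that obeys the nonlinear step, and an \emph{independent}
one that obeys the linear step. Both are explicit functions of Gaussian
vectors, so a mean and variance computation shows that their Gram matrices
agree in the limit. A rotation therefore carries one nearly onto the other,
and this rotation turns out to be exactly Haar distributed. The actual
iterates enter only through a Lipschitz bound at the end. There is no
induction on limiting laws, and no conditional means of iterates, response
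functions, free cumulants or diagrams have to be computed.

Our contribution is this matching of two independent sequences. The other
ideas are borrowed, although we prove everything we use. Comparison by
Lipschitz stability is as in \cite{Reeves}. Remark~\ref{r:haar} is a form of
the stepwise generation of Haar matrices behind \cite{RSF,Takeuchi,Lu}. The
role of trace-free matrices and divergence-free nonlinearities is known from
\cite{MP,RSF,CO19}. The convexity argument for long times is a two-component
version of Bolthausen's \cite{Bolthausen}.

Sections~\ref{s:model} and~\ref{s:alg} recall the model and the algorithm.
Section~\ref{s:eff} states the effective dynamics and Section~\ref{s:conv}
the convergence properties; together they form the main result of \cite{CO}.
Section~\ref{s:sum} concludes. All proofs are given in the appendices, the
central one in Appendix~\ref{a:dyn}.

\section{Restricted Boltzmann machines with bi-rotation invariant couplings}
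\label{s:model}

The RBM is the distribution
\begin{equation}
p(\bm s_1,\bm s_2)\propto
\exp\Big(\bm s_1^\top\bm W\bm s_2+h_1\sum_i s_{1i}+h_2\sum_j s_{2j}\Big),
\qquad \bm s_k\in\{-1,1\}^{N_k},
\end{equation}
with $h_1,h_2\neq0$. The indices $k,l\in\{1,2\}$ label the layers, and $k'$
is the layer other than $k$. We let $N\doteq N_1+N_2\to\infty$ with
$\alpha\doteq N_2/N_1$ fixed. The letter $u$ denotes a standard Gaussian
variable, and $\|\cdot\|$ the Euclidean or operator norm.

The couplings are $\bm W=\bm O\bm\Sigma\bm V^\top$, where $\bm\Sigma$ is
rectangular diagonal, $\bm O$ and $\bm V$ are Haar orthogonal, and the three
factors are independent. The spectral distribution of $\bm W\bm W^\top$
converges weakly, in probability, to a nonrandom law
$\mathrm P_1\neq\delta_0$. The corresponding limit $\mathrm P_2$ for
$\bm W^\top\bm W$ satisfies
\begin{equation}
\mathrm P_1=\alpha\mathrm P_2+(1-\alpha)\delta_0. \label{P12}
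\end{equation}

\subsection{The static order parameters}

The ensemble enters through the stationary value
\begin{equation}
I(x)\doteq\operatorname*{extr}_{\psi_1,\psi_2}\Big\{\psi_1+\alpha\psi_2
+(1-\alpha)\ln\psi_2-\int\mathrm{dP}_1(y)\ln(\psi_1\psi_2-xy)\Big\}
-(1+\alpha). \label{I}
\end{equation}
We fix any solution $\{\chi_k,\hat q_k\}$ of the replica-symmetric equations
of \cite{CO}. Write $\chi\doteq\chi_1\chi_2$, $I'\doteq I'(\chi)$,
$I''\doteq I''(\chi)$ and $\psi'\doteq I'+\chi I''$. In matrix form the
equations are
\begin{equation}
\chi_k=\E[\tanh'(h_k+\sqrt{\hat q_k}u)],\qquad
\hat q_k=\sum_l H_{kl}\frac{1-\chi_l}{\chi_l^2}, \label{RS}
\end{equation}
where
\begin{equation}
\bm H\doteq\begin{pmatrix}\chi^2I''&\chi_2^2\psi'\\
\chi_1^2\psi'/\alpha&\chi^2I''/\alpha\end{pmatrix}.
\end{equation}

\subsection{TAP equations and their stability}

With $\bm m_k=\tanh(h_k+\bm\gamma_k)$, the TAP equations read
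\begin{equation}
\bm\gamma_1=\bm W\bm m_2-\chi_2I'\bm m_1,\qquad
\bm\gamma_2=\bm W^\top\bm m_1-\frac{\chi_1I'}{\alpha}\bm m_2. \label{TAP}
\end{equation}
Their stability condition in \cite{CO} is
\begin{equation}
\mathrm R_k'\,\E[\tanh'(h_k+\sqrt{\hat q_k}u)^2]<1,\qquad k=1,2, \label{AT}
\end{equation}
where
\begin{equation}
\mathrm R_1'\doteq\frac{\chi_2}{\chi_1}
\Big[\frac{(\alpha+\chi I')\psi'}{\alpha-\chi^2I''}-I'\Big],\qquad
\mathrm R_2'\doteq\frac{\chi_1}{\alpha\chi_2}
\Big[\frac{(1+\chi I')\psi'}{1-\chi^2I''}-I'\Big]. \label{R}
\end{equation}
For us \eqref{RS}--\eqref{R} are definitions. We neither use nor justify the
replica and cavity arguments that motivate them.

\section{The iterative algorithm}\label{s:alg}

We split vectors in $\RR^N$ and $N\times N$ matrices into blocks according to
the layers. The algorithm of \cite{CO} is
\begin{equation}
\bm\gamma(t)=\bm Af(\bm\gamma(t-1)),\qquad
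\bm\gamma_k(0)\sim\mathcal N(\bm0,\hat q_k\Id), \label{alg}
\end{equation}
with $\bm\gamma_1(0)$, $\bm\gamma_2(0)$ and $\bm W$ independent. The map $f$
applies $f_k$ to each entry of layer $k$, and
\begin{equation}
f_k(x)\doteq\frac{\tanh(h_k+x)}{\chi_k}-x,\qquad
\bm A\doteq\begin{pmatrix}\psi_1\Id&-\chi_2\bm W\\
-\chi_1\bm W^\top&\psi_2\Id\end{pmatrix}^{-1}-\Id, \label{fA}
\end{equation}
where $\psi_1\doteq1+\chi I'$ and $\psi_2\doteq1+\chi I'/\alpha$.
Substituting $\bm m_k=\chi_k(\bm\gamma_k+f_k(\bm\gamma_k))$ shows that its
fixed points are the solutions of \eqref{TAP}.

These definitions presuppose that $I$ can be differentiated and that the
inverse in \eqref{fA} is well behaved. We make this precise by two standing
assumptions.
\begin{itemize}
\item[(A1)] For $x$ near $\chi$, the value \eqref{I} is taken on a
continuously differentiable branch of stationary points
$\psi_1(x),\psi_2(x)>0$.
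\item[(A2)] Let $\lambda\doteq\psi_1\psi_2/\chi$. For some $\varepsilon>0$,
the probability that $\bm W\bm W^\top$ has an eigenvalue within $\varepsilon$
of $\lambda$ tends to zero.
\end{itemize}
Both examples of \cite{CO}, the i.i.d.\ Gaussian and the column-orthogonal
couplings, satisfy them at every temperature (Appendix~\ref{a:examples}).

On the exceptional event in (A2) we set $\bm A=\bm0$. This has no effect on
limits in law or in probability. Some such convention is needed for second
moments: with Gaussian couplings an eigenvalue can fall arbitrarily close to
$\lambda$, and $\E\|\bm\gamma(1)\|^2$ would be infinite.

\section{The effective single-site dynamics}\label{s:eff}

The limiting dynamics depends on $\bm A$ through the four numbers
\begin{equation}
a_{kl}\doteq\lim_{N\to\infty}\frac1{N_k}\tr(\bm A_{kl}\bm A_{kl}^\top).
\label{a}
\end{equation}
Appendix~\ref{a:id} shows that these limits exist in probability and that
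\begin{equation}
\bm\Theta\doteq(a_{kl})=(\Id-\bm H)^{-1}-\Id. \label{Theta}
\end{equation}
Written out, this is the expression in $I'$ and $I''$ given in \cite{CO}.

Let $\{\zeta_1(t)\}_{t\ge0}$ and $\{\zeta_2(t)\}_{t\ge0}$ be independent
centered Gaussian processes. Their covariances are defined by
$\mathcal C_k(0,0)=\hat q_k$ and, for $t,s\ge1$, by $\mathcal C_k(t,0)=0$ and
\begin{equation}
\mathcal C_k(t,s)=\sum_l a_{kl}\,\mathcal D_l(t,s),\qquad
\mathcal D_l(t,s)\doteq\E[f_l(\zeta_l(t-1))f_l(\zeta_l(s-1))]. \label{cov}
\end{equation}

\begin{theorem}\label{t:dyn}
Fix $T$. The algorithm \eqref{alg} can be realized on one probability space
with vectors $\bm z(0),\dots,\bm z(T)\in\RR^N$, whose coordinate trajectories
are independent and distributed as $\zeta_k$ in layer $k$, such that
\begin{equation}
\frac1N\E\|\bm\gamma(t)-\bm z(t)\|^2\to0,\qquad 0\le t\le T. \label{main}
\end{equation}
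Consequently:
\begin{itemize}
\item[(a)] For any sites $i,j$, the trajectory
$\{\gamma_{1i}(t),\gamma_{2j}(t)\}_{t\le T}$ converges in law to
$\{\zeta_1(t),\zeta_2(t)\}_{t\le T}$.
\item[(b)] $N_k^{-1}\bm\gamma_k(t)^\top\bm\gamma_k(s)\to\mathcal C_k(t,s)$ in
$L^1$, and $\mathcal C_k(t,t)=\hat q_k$ for all $t$.
\end{itemize}
\end{theorem}

In terms of characteristic functions, (a) is the factorization of the
averaged generating functional into two Gaussian single-site functionals
found in \cite{CO}. The proof is in Appendix~\ref{a:dyn}.

\section{Convergence of the iterates}\label{s:conv}

By Theorem~\ref{t:dyn}, the mean squared distance between two iterates is
\begin{equation}
\Delta_k(t,s)\doteq\lim_{N\to\infty}\frac1{N_k}
\E\|\bm\gamma_k(t)-\bm\gamma_k(s)\|^2=2(\hat q_k-\mathcal C_k(t,s)).
\end{equation}
Put $g_k'\doteq\E[f_k'(\sqrt{\hat q_k}u)^2]$, noting that the field $h_k$ is
already contained in $f_k$, and let
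\begin{equation}
\mu\doteq\frac12(g_1'a_{11}+g_2'a_{22})
+\frac12\sqrt{(g_1'a_{11}-g_2'a_{22})^2+4g_1'g_2'a_{12}a_{21}}. \label{mu}
\end{equation}

\begin{theorem}\label{t:conv}
The following statements hold for $k=1,2$. Limits are taken as
$t,s\to\infty$ with $t\neq s$.
\begin{itemize}
\item[(a)] $\mathcal C_k(t-1,s-1)<\mathcal C_k(t,s)<\hat q_k$ for all
distinct $t,s\ge1$.
\item[(b)] $\Delta_k(t,s)\to0$ if $\mu\le1$. If $\mu>1$, it tends to a
positive limit.
\item[(c)] If $\mu\le1$, then
\begin{equation}
\frac{\Delta_k(t+1,s+1)}{\Delta_k(t,s)}\to\mu, \label{rate}
\end{equation}
except possibly when $\alpha=1$ and $\mathrm P_1$ is a point mass. In that
case $\Delta_k(t+2,s+2)/\Delta_k(t,s)\to\mu^2$.
\item[(d)] If $\mu\le1$, the stability condition \eqref{AT} holds.
\end{itemize}
\end{theorem}

Thus the algorithm converges exponentially fast exactly when $\mu<1$, and the
rate is then $\mu$. The statement differs from that of \cite{CO} in two
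boundary cases. First, \cite{CO} excludes convergence at $\mu=1$, whereas it
still takes place there, subexponentially. Second, \cite{CO} asserts
\eqref{rate} without exception, whereas for square orthogonal couplings the
rate must in general be measured over two steps. Appendix~\ref{a:conv}
contains the proof and a counterexample showing that this exception is
needed.

\section{Summary and Outlook}\label{s:sum}

We have proved the dynamical result of \cite{CO} by building the coupling
matrix around its limiting trajectories. In this proof the covariance
recursion \eqref{cov} is the condition that two Gram matrices agree. Memory
terms are absent because the mixed entries of both matrices vanish, in one
case since $\E[f_k'(\zeta_k(t))]=0$ and in the other since the blocks
$\bm A_{kk}$ are asymptotically traceless.

As in \cite{CO}, the system size tends to infinity before the time does. We
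have not sought finite-sample bounds like those of \cite{Reeves,CYFCL}.
Letting $T$ grow with $N$ would require control of the Cholesky factors
below, which become ill-conditioned as the algorithm converges, and a sharper
stability bound.

\begin{appendices}
\numberwithin{equation}{section}

\section{Useful identities for the order parameters}\label{a:id}

This appendix translates the definitions of \cite{CO} into the few properties
that the dynamical argument needs.

\begin{remark}\label{r:A}
The norm $\|\bm A\|$ is bounded by a constant, and
$N_k^{-1}\tr\bm A_{kk}\to0$ in probability. The limits \eqref{a} exist and
satisfy \eqref{Theta}, with $a_{12},a_{21}>0$. Moreover, $a_{11}=a_{22}=0$ if
and only if $\alpha=1$ and $\mathrm P_1$ is a point mass.
\end{remark}

\begin{remark}\label{r:C}
For every $T$, the matrices $(\mathcal C_k(t,s))_{1\le t,s\le T}$ and
$(\mathcal D_k(t,s))_{1\le t,s\le T}$ are positive definite. For all
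$t,s\ge0$ we have $\mathcal C_k(t,t)=\hat q_k>0$ and
$\E[\zeta_k(t)f_k(\zeta_k(s))]=0$.
\end{remark}

\subsection{Derivation of Remark~\ref{r:A}}

By \eqref{P12}, the stationarity conditions in \eqref{I} are
\begin{equation}
\psi_{k'}(x)\int\frac{\mathrm{dP}_k(y)}{\psi_1(x)\psi_2(x)-xy}=1,
\qquad k=1,2. \label{stat}
\end{equation}
Differentiating \eqref{I} along the branch then gives
\[
xI'(x)=\int\frac{xy\,\mathrm{dP}_1(y)}{\psi_1(x)\psi_2(x)-xy}
=\psi_1(x)-1=\alpha(\psi_2(x)-1).
\]
So the constants in \eqref{fA} are $\psi_k=\psi_k(\chi)$. Put
$\lambda_k\doteq\psi_k/\chi_k$, that is,
\begin{equation}
\lambda_1=\frac1{\chi_1}+\chi_2I'(\chi_1\chi_2),\qquad
\lambda_2=\frac1{\chi_2}+\frac{\chi_1}{\alpha}I'(\chi_1\chi_2). \label{lam}
\end{equation}
Then $\lambda=\lambda_1\lambda_2>0$, and block inversion yields
$\bm A_{kl}=\bm G_{kl}/\chi_k-\delta_{kl}\Id$ with
\[
\bm G=\begin{pmatrix}
\lambda_2(\lambda\Id-\bm W\bm W^\top)^{-1}&
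(\lambda\Id-\bm W\bm W^\top)^{-1}\bm W\\
\bm W^\top(\lambda\Id-\bm W\bm W^\top)^{-1}&
\lambda_1(\lambda\Id-\bm W^\top\bm W)^{-1}\end{pmatrix}.
\]
We may take $\varepsilon<\lambda$. The functions $1/(\lambda-y)$ and
$\sqrt y/(\lambda-y)$ are bounded and continuous on
$\{y\ge0:|y-\lambda|\ge\varepsilon\}$. Hence $\|\bm A\|$ is bounded and, in
probability,
\[
\frac{\tr\bm G_{kk}}{N_k}\to
\tau_k\doteq\int\frac{\lambda_{k'}\,\mathrm{dP}_k(y)}{\lambda_1\lambda_2-y},
\qquad
\frac{\tr(\bm G_{kl}\bm G_{kl}^\top)}{N_k}\to
-\frac{\partial\tau_k}{\partial\lambda_l}.
\]
The last limit is the $\mathrm P_k$-integral of
$\lambda_{k'}^2/(\lambda-y)^2$ for $l=k$, and of $y/(\lambda-y)^2$ for
$l=k'$.

Equation \eqref{stat} says that $\tau_k=\chi_k$. This gives
$N_k^{-1}\tr\bm A_{kk}\to0$ and
\[
\delta_{kl}+a_{kl}=-\frac1{\chi_k^2}\frac{\partial\tau_k}{\partial\lambda_l}.
\]
By (A1), the identity $\tau_k=\chi_k$ persists when $(\chi_1,\chi_2)$ is
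varied slightly in \eqref{lam}. The Jacobians
$(\partial\tau_k/\partial\lambda_l)$ and
$(\partial\lambda_k/\partial\chi_l)$ are therefore mutually inverse. From
\eqref{lam}, $\partial\lambda_k/\partial\chi_l=-(\Id-\bm H)_{kl}/\chi_l^2$.
Thus $(\Id-\bm H)(\Id+\bm\Theta)=\Id$, which is \eqref{Theta}.

Finally, $a_{kk'}>0$ because $\mathrm P_k\neq\delta_0$. The coefficient
$a_{kk}$ is the variance of $\lambda_{k'}/(\chi_k(\lambda-y))$ under
$\mathrm P_k$, so it vanishes exactly when $\mathrm P_k$ is a point mass. By
\eqref{P12}, both laws are point masses exactly when $\mathrm P_1$ is one and
$\alpha=1$.\qed

\subsection{Derivation of Remark~\ref{r:C}}

By \eqref{RS} and Gaussian integration by parts,
\begin{equation}
\E[f_k'(\sqrt{\hat q_k}u)]=0,\qquad
r_k\doteq\E[f_k(\sqrt{\hat q_k}u)^2]=\frac{1-\chi_k}{\chi_k^2}-\hat q_k.
\label{fmom}
\end{equation}
Here $r_k>0$, since $f_k(0)\ne0$. The second equation in \eqref{RS} reads
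$\hat{\bm q}=\bm H(\hat{\bm q}+\bm r)$. By \eqref{Theta} this means
\begin{equation}
\hat{\bm q}=\bm\Theta\bm r. \label{fix}
\end{equation}
In particular $\hat q_k>0$.

Suppose that both $\mathcal C_k$ are positive definite with diagonal
$\hat q_k$ on the times $0,\dots,T-1$, as is the case for $T=1$. Then
$(\zeta_k(0),\dots,\zeta_k(T-1))$ has a positive density. As $f_k$ is
continuous and nonconstant, no nontrivial linear combination of the
$f_k(\zeta_k(t))$, $t<T$, vanishes almost surely. So $\mathcal D_k$ is
positive definite on the times $1,\dots,T$, with diagonal $r_k$. By
\eqref{cov} and \eqref{fix}, $\mathcal C_k$ is positive definite there, with
diagonal $\hat q_k$. Adjoining the uncorrelated time $0$ completes the
induction. Lastly, integration by parts gives
$\E[\zeta_k(t)f_k(\zeta_k(s))]=\mathcal C_k(t,s)\E[f_k'(\zeta_k(s))]=0$.\qed

\subsection{The two example ensembles}\label{a:examples}

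This subsection only checks (A1) and (A2) for the examples of \cite{CO}.

For column-orthogonal couplings, $\bm W^\top\bm W=\beta\Id$, the solution of
\eqref{stat} is $\psi_1(x)=(1+\sqrt{1+4\alpha\beta x})/2$ and
$\psi_2(x)=1+\beta x/\psi_1(x)$. Hence $\lambda=\beta+\psi_1/\chi>\beta$.

For Gaussian entries of variance $\beta/N_1$, the Marchenko--Pastur formula
shows that $\psi_1(x)=1+\alpha\beta x$ and $\psi_2(x)=1+\beta x$ solve
\eqref{stat} as long as $\alpha\beta^2x^2<1$. They give $I(x)=\alpha\beta x$.
With this $I$, any solution of \eqref{RS} has
$\hat q_1\hat q_2=\alpha\beta^2(1-\chi_1)(1-\chi_2)$. Since $r_k>0$ means
$1-\chi_k>\chi_k^2\hat q_k$, we indeed get $\alpha\beta^2\chi^2<1$. Therefore
$\lambda=1/\chi+(1+\alpha)\beta+\alpha\beta^2\chi$ exceeds
$\beta(1+\sqrt\alpha)^2$, the limit of the largest eigenvalue.

\section{Derivation of the effective dynamics}\label{a:dyn}

We prove Theorem~\ref{t:dyn}, taking $N_1,N_2>2T$. Let $\bm B$ be the matrix
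$\bm A$ formed with $\bm\Sigma$ in place of $\bm W$, so that
\begin{equation}
\bm A=\bm U\bm B\bm U^\top,\qquad\bm U=\diag(\bm O,\bm V). \label{conj}
\end{equation}
The norm and the traces in Remark~\ref{r:A} are the same for $\bm B$ as for
$\bm A$. We sample $\bm\Sigma$ now, and will construct $\bm O$ and $\bm V$
later.

\subsection{Two sequences with the same Gram matrix}

Draw $\{\bm z(t)\}_{0\le t\le T}$ and $\{\tilde{\bm x}(t)\}_{1\le t\le T}$ in
$\RR^N$, independently of each other and of $\bm\Sigma$. Their coordinate
trajectories are independent centered Gaussian processes, with covariance
$\mathcal C_k$ for $\bm z$ and $\mathcal D_k$ for $\tilde{\bm x}$ in layer
$k$. Set
\begin{equation}
\bm x(t)\doteq f(\bm z(t-1)),\qquad
\tilde{\bm z}(t)\doteq\bm B\tilde{\bm x}(t),
\end{equation}
and form the $N_k\times2T$ matrices
\begin{align*}
\bm X_k&\doteq[\bm x_k(1),\bm z_k(1),\dots,\bm x_k(T),\bm z_k(T)],\\
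\tilde{\bm X}_k&\doteq[\tilde{\bm x}_k(1),\tilde{\bm z}_k(1),\dots,
\tilde{\bm x}_k(T),\tilde{\bm z}_k(T)].
\end{align*}
Let $\bm\Gamma_k$ be the $2T\times2T$ matrix that equals $\mathcal D_k$ on
the odd indices, $\mathcal C_k$ on the even indices, and zero on mixed pairs.
It is positive definite by Remark~\ref{r:C}. We claim that, in probability,
\begin{equation}
\frac1{N_k}\bm X_k^\top\bm X_k\to\bm\Gamma_k,\qquad
\frac1{N_k}\tilde{\bm X}_k^\top\tilde{\bm X}_k\to\bm\Gamma_k. \label{gram}
\end{equation}

The rows of $\bm X_k$ are i.i.d.\ with finite moments, and their
second-moment matrix is $\bm\Gamma_k$ by Remark~\ref{r:C}. This gives the
first limit. For the second, let $\bm M$ be any matrix of bounded norm that
depends only on $\bm\Sigma$. Given $\bm\Sigma$, the Gaussian quadratic form
$\tilde{\bm x}(t)^\top\bm M\tilde{\bm x}(s)$ has mean
$\sum_l\mathcal D_l(t,s)\tr\bm M_{ll}$ and variance
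$O(\tr\bm M\bm M^\top)=O(N)$. With $\bm\Pi_k$ the projection onto layer $k$,
take $\bm M=\bm\Pi_k$, $\bm\Pi_k\bm B$ and $\bm B^\top\bm\Pi_k\bm B$.
Chebyshev's inequality and Remark~\ref{r:A} give
\[
\frac{\tilde{\bm x}_k(t)^\top\tilde{\bm x}_k(s)}{N_k}\to\mathcal D_k(t,s),
\quad
\frac{\tilde{\bm x}_k(t)^\top\tilde{\bm z}_k(s)}{N_k}\to0,\quad
\frac{\tilde{\bm z}_k(t)^\top\tilde{\bm z}_k(s)}{N_k}\to
\sum_la_{kl}\mathcal D_l(t,s).
\]
The last sum is $\mathcal C_k(t,s)$ by \eqref{cov}, which proves
\eqref{gram}.

\subsection{The aligning rotation}

Apply the Gram--Schmidt procedure to the columns, from left to right:
\[
\bm X_k=\bm Q_k\bm L_k^\top,\qquad
\tilde{\bm X}_k=\tilde{\bm Q}_k\tilde{\bm L}_k^\top.
\]
Here $\bm Q_k$ and $\tilde{\bm Q}_k$ have orthonormal columns $\bm e_{kn}$
and $\tilde{\bm e}_{kn}$, $n\le2T$, and $\bm L_k,\tilde{\bm L}_k$ are lower
triangular with nonnegative diagonal. (If a column lies in the span of the
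orthonormal vectors already found, the next one is obtained from the first
standard basis vector outside that span.) Given everything sampled so far,
draw $\bm U_1$ and $\bm U_2$ independently and uniformly among the orthogonal
matrices with
\begin{equation}
\bm U_k\tilde{\bm Q}_k=\bm Q_k. \label{U}
\end{equation}
The Cholesky factorization is continuous at the positive definite matrix
$\bm\Gamma_k$. So by \eqref{gram}, $\bm L_k/\sqrt{N_k}$ and
$\tilde{\bm L}_k/\sqrt{N_k}$ have the same limit, and
\begin{equation}
\frac{\|\bm U_k\tilde{\bm X}_k-\bm X_k\|}{\sqrt N}
=\frac{\|\tilde{\bm L}_k-\bm L_k\|}{\sqrt N}\to0
\quad\text{in probability}. \label{align}
\end{equation}

The law of $(\bm U_1,\bm U_2)$ is given by the following fact, which we prove
in Appendix~\ref{a:haar}.

\begin{remark}\label{r:haar}
For $k=1,2$, let $(\bm e_{kn})_{n\le m}$ and $(\tilde{\bm e}_{kn})_{n\le m}$
be orthonormal sequences in $\RR^{N_k}$, $m<N_k$, adapted to a filtration
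$\mathcal F_0\subset\dots\subset\mathcal F_m$. Suppose that for each $n$ one
of the pairs $(\bm e_{1n},\bm e_{2n})$ and
$(\tilde{\bm e}_{1n},\tilde{\bm e}_{2n})$ is $\mathcal F_{n-1}$-measurable.
Suppose also that, given $\mathcal F_{n-1}$, the two vectors of the other
pair are independent, each uniform among the unit vectors orthogonal to its
predecessors. Given $\mathcal F_m$, draw orthogonal matrices
$\bm U_1,\bm U_2$ independently and uniformly subject to
$\bm U_k\tilde{\bm e}_{kn}=\bm e_{kn}$ for all $n\le m$. Then $\bm U_1$ and
$\bm U_2$ are independent Haar matrices, jointly independent of
$\mathcal F_0$.
\end{remark}

To apply it, let $\mathcal F_0$ be generated by $\bm\Sigma$ and $\bm z(0)$.
Obtain $\mathcal F_1,\dots,\mathcal F_{2T}$ by revealing, one at a time,
\[
\tilde{\bm x}(1),\ \bm z(1),\ \tilde{\bm x}(2),\ \bm z(2),\ \dots,\
\tilde{\bm x}(T),\ \bm z(T).
\]
Before step $2t-1$ the columns $\bm x_k(t)=f_k(\bm z_k(t-1))$ are already
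known. Before step $2t$ the columns
$\tilde{\bm z}_k(t)=(\bm B\tilde{\bm x}(t))_k$ are already known. This gives
the measurable pair.

The column revealed in layer $k$ is $\tilde{\bm x}_k(t)$ or $\bm z_k(t)$. By
Gaussian regression, it is a linear combination of its own values at the
times $1,\dots,t-1$, plus a multiple of a standard Gaussian vector
$\bm\xi_k$. The vector $\bm z_k(0)$ does not occur, as it is independent of
the later $\bm z_k(t)$. The multiple is positive by Remark~\ref{r:C}, and
$\bm\xi_1,\bm\xi_2$ are independent of each other and of the past.
Gram--Schmidt removes the linear combination. What remains is the normalized
projection of $\bm\xi_k$ onto the complement of the preceding orthonormal
vectors, which is uniform as required.

We may therefore \emph{define}
\[
\bm O\doteq\bm U_1,\qquad\bm V\doteq\bm U_2,\qquad
\bm\gamma(0)\doteq\bm z(0).
\]
By Remark~\ref{r:haar}, $(\bm O,\bm\Sigma,\bm V,\bm\gamma(0))$ has exactly
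the joint law prescribed by the model.

\subsection{Comparison with the algorithm}

By \eqref{conj} we have $\bm A\bm U\tilde{\bm x}(t)=\bm U\tilde{\bm z}(t)$.
So the amount by which $\bm z$ fails to satisfy \eqref{alg} is
\[
\bm\eta(t)\doteq\bm Af(\bm z(t-1))-\bm z(t)
=\bm A\big(\bm x(t)-\bm U\tilde{\bm x}(t)\big)
+\big(\bm U\tilde{\bm z}(t)-\bm z(t)\big).
\]
By \eqref{align}, $\|\bm\eta(t)\|^2/N\to0$ in probability. This variable has
a bounded second moment, because
$\|\bm\eta(t)\|\le\|\bm A\|\|\bm x(t)\|+\|\bm z(t)\|$. Hence its mean also
tends to zero. The map $\bm Af$ has a Lipschitz constant $\ell$ that is
nonrandom and independent of $N$, and so
\[
\|\bm\gamma(t)-\bm z(t)\|\le
\ell\,\|\bm\gamma(t-1)-\bm z(t-1)\|+\|\bm\eta(t)\|.
\]
Since $\bm\gamma(0)=\bm z(0)$, this proves \eqref{main}.

Part (b) follows from \eqref{main}, the Cauchy--Schwarz inequality, the law
of large numbers for $\bm z$, and Remark~\ref{r:C}. For (a), let $\varphi$ be
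a bounded Lipschitz function of two trajectories. The law of the iterates is
invariant under permutations of the sites within each layer, so
\[
\E\varphi(\gamma_{1i},\gamma_{2j})
=\frac1{N_1N_2}\sum_{i',j'}\E\varphi(\gamma_{1i'},\gamma_{2j'}).
\]
Replacing $\bm\gamma$ by $\bm z$ turns the right-hand side into
$\E\varphi(\zeta_1,\zeta_2)$. The error is at most a constant times
$\sum_{t\le T}(N^{-1}\E\|\bm\gamma(t)-\bm z(t)\|^2)^{1/2}$, which tends to
zero.\qed

\subsection{Derivation of Remark~\ref{r:haar}}\label{a:haar}

Let $\tilde E$ and $E$ be Euclidean spaces of equal dimension. The uniform
law on the linear isometries $\tilde E\to E$ is the unique law invariant
under the orthogonal group of $E$. It can be sampled as follows: fix any unit
vector $\tilde{\bm e}\in\tilde E$, draw its image $\bm e$ uniformly from the
unit sphere of $E$, and map $\tilde{\bm e}^\perp$ to $\bm e^\perp$ by a
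uniform isometry. Indeed, the result has the required invariance. The inverse
of a uniform isometry is uniform, so we may equally well fix $\bm e$ and draw
$\tilde{\bm e}$.

Let $\nu_n$ be the uniform law on the pairs $(\bm U_1,\bm U_2)$ that satisfy
the first $n$ constraints in each layer. Condition on $\mathcal F_{n-1}$, and
apply the preceding observation in each layer to the orthogonal complements
of the first $n-1$ vectors of the two sequences. This gives
$\E[\nu_n\mid\mathcal F_{n-1}]=\nu_{n-1}$. Hence the law of
$(\bm U_1,\bm U_2)$ given $\mathcal F_0$ is
$\E[\nu_m\mid\mathcal F_0]=\nu_0$, the product of the two Haar measures.\qed

\section{Long-time behavior of the two-time covariances}\label{a:conv}

We prove Theorem~\ref{t:conv}. Inequalities between vectors are
componentwise.

\subsection{Monotonicity and the convergence criterion}

Let $b_{kn}$ be the coefficients of $u\mapsto f_k(\sqrt{\hat q_k}u)$ in the
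orthonormal Hermite basis. For centered jointly Gaussian $\zeta,\zeta'$ with
variances $\hat q_k$ and covariance $x$, Mehler's formula gives
\[
g_k(x)\doteq\E[f_k(\zeta)f_k(\zeta')]=\sum_{n\ge0}b_{kn}^2(x/\hat q_k)^n.
\]
We have $b_{k0}\ne0$, because $h_k\ne0$ and $\E\tanh(h+\sqrt{\hat q_k}u)$ is
odd and strictly increasing in $h$. Also $b_{kn}\ne0$ for some $n\ge2$,
because $f_k$ is not affine. Hence $g_k$ is continuous, positive, strictly
increasing and strictly convex on $[0,\hat q_k]$. Its left derivative at
$\hat q_k$ is
$\sum_nnb_{kn}^2/\hat q_k=\E[f_k'(\sqrt{\hat q_k}u)^2]=g_k'$.

Write $g(\bm c)\doteq(g_1(c_1),g_2(c_2))^\top$. By \eqref{cov}, for $t\ne s$
we have $\mathcal C_k(t,s)=c_k(\min\{t,s\})$, where
\[
\bm c(0)=\bm0,\qquad\bm c(n+1)=\bm\Theta g(\bm c(n)).
\]
The map $\bm\Theta g$ preserves strict inequalities, sends $\bm0$ to a
positive vector, and fixes $\hat{\bm q}$ by \eqref{fix}. Therefore
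$\bm c(n)<\bm c(n+1)<\hat{\bm q}$, which is (a).

The positive vectors $\bm d(n)\doteq\hat{\bm q}-\bm c(n)$ thus decrease to a
limit $\bm d\ge\bm0$. They satisfy
\begin{equation}
\bm d(n+1)=\bm K_n\bm d(n),\qquad
\bm K_n\doteq\bm\Theta\,
\diag\Big(\frac{g_k(\hat q_k)-g_k(c_k(n))}{\hat q_k-c_k(n)}\Big)_{k=1,2}.
\label{Kn}
\end{equation}
Let $\bm K\doteq\bm\Theta\diag(g_1',g_2')$. Its larger eigenvalue is $\mu$.
Since its off-diagonal entries are positive, $\mu$ has positive left and
right eigenvectors $\bm w$ and $\bm v$, which we normalize by
$\bm w^\top\bm v=1$.

Suppose $\bm d\ne\bm0$. The equation
$\bm d=\bm\Theta[g(\hat{\bm q})-g(\hat{\bm q}-\bm d)]$ shows that both
components of $\bm d$ are positive. Strict convexity then gives
$\bm d<\bm K\bm d$, and multiplying by $\bm w^\top$ yields $\mu>1$.

Suppose instead $\bm d=\bm0$. Then $\bm K_n\to\bm K$, so
$\bm w^\top\bm d(n+1)/\bm w^\top\bm d(n)\to\mu$. These ratios are less than
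one, so $\mu\le1$. This proves (b).

\subsection{The rate}

Let $\mu\le1$, so that $\bm K_n\to\bm K$. If $a_{11}+a_{22}>0$, then $\bm K$
has positive trace, and its other eigenvalue $\mu'$ satisfies $|\mu'|<\mu$.
Let $\bm v'$ be a right eigenvector for $\mu'$. As $\bm w^\top\bm v'=0$, we
can write
\[
\frac{\bm d(n)}{\bm w^\top\bm d(n)}=\bm v+\rho_n\bm v'.
\]
The left-hand side is bounded, so $\rho_n$ is bounded, and \eqref{Kn} gives
$\rho_{n+1}=(\mu'/\mu)\rho_n+o(1)$. Hence $\rho_n\to0$ and
$d_k(n+1)/d_k(n)\to(\bm K\bm v)_k/v_k=\mu$.

If $a_{11}=a_{22}=0$, then $\bm K_{n+1}\bm K_n$ is diagonal and tends to
$\bm K^2=\mu^2\Id$, so $d_k(n+2)/d_k(n)\to\mu^2$. By Remark~\ref{r:A} this is
precisely the exceptional case, and (c) follows.

\subsection{The stability of the TAP equations}

By \eqref{Theta}, $1+a_{kk}=(1-H_{k'k'})/\det(\Id-\bm H)$. This is at least
one, so $H_{k'k'}\neq1$ and
\[
\frac{a_{kk}}{1+a_{kk}}=H_{kk}+\frac{H_{12}H_{21}}{1-H_{k'k'}}
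=\chi_k^2\mathrm R_k'.
\]
The last step follows by substituting $\chi I'=\chi\psi'-\chi^2I''$ in
\eqref{R}. By \eqref{fmom},
$\E[\tanh'(h_k+\sqrt{\hat q_k}u)^2]=\chi_k^2(1+g_k')$. Thus \eqref{AT} is
equivalent to $a_{kk}g_k'<1$ for $k=1,2$. Since
$g_1'g_2'a_{12}a_{21}>0$, \eqref{mu} gives $\mu>\max_ka_{kk}g_k'$. This
proves (d).\qed

\subsection{A counterexample for square orthogonal couplings}

This subsection shows that the exception in Theorem~\ref{t:conv}(c) cannot be
dropped. It is not needed for the proofs above.

Take $\alpha=1$, $\bm W=\sqrt\beta\,\bm O$ and $|h_1|\ne|h_2|$. Put
$m_k\doteq\tanh h_k$ and let $\beta\to0$. Then $I'(x)=\beta+O(\beta^2)$ and
$I''(x)=O(\beta^2)$ on $[0,1]$. By Brouwer's theorem, \eqref{RS} has a
solution with $\hat{\bm q}\in[0,2\beta]^2$ for small $\beta$. It satisfies
\[
\chi_k\to1-m_k^2,\qquad\hat q_k\sim\beta m_{k'}^2,\qquad
a_{kk'}\sim\beta\chi_{k'}^2,\qquad a_{kk}=0.
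\]
The function $g_k$ has slope zero at the origin by \eqref{fmom}. Its second
derivative $\E[f_k''(\zeta)f_k''(\zeta')]$ tends to $4m_k^2$, uniformly on
$[0,\hat q_k]$. In particular $g_k'\sim4m_k^2\hat q_k$. For
$y_k(n)\doteq d_k(n)/\hat q_k$, Taylor's formula at $\hat q_{k'}$ turns
\eqref{Kn} into
\[
y_k(n+1)=\kappa_k\,y_{k'}(n)\big[1-(\tfrac12+o(1))\,y_{k'}(n)\big],\qquad
\kappa_k\doteq\frac{a_{kk'}g_{k'}'\hat q_{k'}}{\hat q_k}
\sim4\beta^2\chi_{k'}^2m_k^4,
\]
where $o(1)$ refers to $\beta\to0$ and is uniform in $n$.

We have $y_k(0)=1$ and $y_k(n)\le(\max_l\kappa_l)^n$. So when the recursion
is iterated, the first bracket is $\frac12+o(1)$ and the product of all later
ones is $1+o(1)$. Uniformly in $n\ge1$, therefore,
\[
y_1(2n)=(\tfrac12+o(1))(\kappa_1\kappa_2)^n,\qquad
y_1(2n+1)=(\tfrac12+o(1))\,\kappa_1(\kappa_1\kappa_2)^n.
\]
Since $\mu=\sqrt{\kappa_1\kappa_2}$, we obtain
\[
\frac{d_1(2n+1)}{d_1(2n)}
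=\mu\Big(\frac{\sinh^2h_1}{\sinh^2h_2}+o(1)\Big)
\quad\text{uniformly in }n\ge1.
\]
For small fixed $\beta$ we thus have $\mu<1$, and yet \eqref{rate} fails.

\end{appendices}

\end{document}
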